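# Learning Mixed Multinomial Logits: A Short Proof of the Recovery Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixed multinomial logit (MMNL) describes a population whose members follow one of several logit models. Hu, Simchi-Levi and Yan [2022] state that their Stochastic Subregion Frank-Wolfe (SSRFW) algorithm recovers all components and weights to accuracy $\epsilon$, with probability $1-\delta$, from $\mathcal O(\epsilon^{-2}\log(1/\delta))$ choices per decision maker. Their argument uses linear independence of the components. This does not follow from their hypotheses, and we show that the printed theorem is false without it. Assuming independence, we prove the theorem from two short lemmas, with explicit constants. The proof needs no stochastic geometry, central limit theorem or Frank-Wolfe convergence rate. If the weights are computed by counting instead, the same argument gives the full conclusion for every model in the original statement.

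## 1 Introduction

The multinomial logit (MNL) turns the utilities of finitely many items into choice probabilities. A mixture of MNLs allows these utilities to differ across a population. Decisions such as pricing depend on the separate components, so fitting their average is not enough.

Hu, Simchi-Levi and Yan [2022], henceforth HSY, learn the components in two stages. They first form candidate vectors by pooling decision makers with similar histories. They then run Frank-Wolfe (FW) over these candidates. Their Theorem 1 asserts that the result is close to the true mixture, component by component.

This paper makes two contributions. First, we shorten the proof. Much of the original argument aims to place the true aggregate inside the convex hull of the candidates. It only needs to be *near* that hull, and one candidate per type ensures this. Second, we correct the statement. It cannot be proved exactly as printed, because it has a counterexample. We prove it for SSRFW under the independence property used in HSY's proof, and for all models after replacing the FW stage by a count.

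### 1.1 Preliminaries

Items $j\in[M]$ have features $\boldsymbol z_j\in\mathbb R^d$. Type $k\in[K]$ has parameter $\boldsymbol\beta_k$, weight $\alpha_k$ and choice probability vector $\boldsymbol q_k$. The model is

$$q_{kj}=\frac{\exp(\boldsymbol\beta_k^\top \boldsymbol z_j)}{\sum_{m=1}^M\exp(\boldsymbol\beta_k^\top \boldsymbol z_m)},\qquad \mathbf g=\sum_{k=1}^K\alpha_k\boldsymbol q_k .$$

There are $N$ decision makers. Decision maker $i$ has an unobserved type $\kappa(i)$, and $\alpha_k$ is the population share of type $k$. Appendix A.3 also covers randomly drawn types.

We observe $T$ choices from each decision maker, all independent. They are encoded as standard basis vectors $Y_i^t\in\mathbb R^M$ with mean $\boldsymbol q_{\kappa(i)}$. Their overall average $\bar{\mathbf y}=\frac1{NT}\sum_{i,t}Y_i^t$ has mean $\mathbf g$. As in HSY, sample complexity refers to $T$, and the estimated components are empirical choice probability vectors. The norm $\|\cdot\|$ is Euclidean.

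### 1.2 Background

#### 1.2.1 Related Work

Jagabathula et al. [2020] applied FW to logit mixtures and proved convergence of the aggregate fit. HSY added the candidate set, and both algorithms below are theirs. The only other proof of their guarantee that we know of is in the journal version [Hu et al., 2025]. We have seen only its abstract and the opening of its online appendix, which retains a four-property scheme and the FW convergence rate. Our corrections concern the conference version.

The techniques we use are established. Finite termination of fully corrective FW on a polytope is classical; see Wolfe [1976] for the closely related nearest-point method, and Braun et al. [2022, Section 2.2.5]. Comparison with an oracle that knows the types is standard for grouped panel data [Bonhomme and Manresa, 2015]. Mugnier [2022] recovers such groups by thresholding pairwise distances. We borrow these ideas and prove the forms we need. The main proof cites only two concentration inequalities.

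#### 1.2.2 Motivation

HSY combine the FW rate of Jaggi [2013], the formula of Wendel [1962] for random convex hulls, a normal approximation, two acceptance bounds, a coupon-collector calculation and a rank argument. Besides shortening this chain, we must address two of its steps.

Their Appendix A.4 infers linear independence from pairwise separation. Three distinct collinear probability vectors show that this inference fails.

Their acceptance probability may be any decreasing function $f$ of a distance score $s$, but their analysis takes $f(s)=1-s$. Under this rule, a decision maker of another type at distance $D<1$ is accepted with probability tending to $1-D>0$ as $T\to\infty$. Subsamples therefore need not become pure. We take $f$ to be a threshold. Appendix A.3 also treats $f(s)=1-s$ with subsamples of size one.

### 1.3 Main Results

We use HSY's regularity condition, writing its parameter as $\xi$ to distinguish it from the target accuracy. Let $F_k$ be the cumulative distribution function (CDF) of $\boldsymbol q_k$.

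**Definition 1.** *An MMNL is $\xi$-standard if all $\alpha_k\ge\xi$, all entries of the $\boldsymbol\beta_k$ are at most $1/\xi$, and $\|F_k-F_{k'}\|_\infty\ge\xi$ for $k\ne k'$.*

An output $(\hat\alpha_{k'},\hat{\boldsymbol q}_{k'})_{k'\in[K']}$ **$\epsilon$-recovers** the model if $K'\ge K$ and some map $\pi:[K']\to[K]$ satisfies

$$\|\hat{\boldsymbol q}_{k'}-\boldsymbol q_{\pi(k')}\|<\epsilon\quad\forall k',\qquad \Big|\sum_{k':\pi(k')=k}\hat\alpha_{k'}-\alpha_k\Big|<\epsilon\quad\forall k .$$

This is exactly the conclusion of HSY's Theorem 1. It becomes stronger as $\epsilon$ decreases, so we may assume $\epsilon\le\xi$.

**Theorem 1.** *Consider a $\xi$-standard MMNL. Let $0<\epsilon\le\xi$ and $0<\delta<1$, and choose any subsample size $1\le n\le1+\xi N/2$. Run Algorithm 2 with*

$$f(s)=\mathbb 1\{s<\xi/2\},\qquad L=\Big\lceil\frac1\xi\log\frac4{\xi\delta}\Big\rceil .$$

*Suppose that, for the value of $r$ specified below,*

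$$T\ge\max\Big\{\frac8{\xi^2}\log\frac{32nL}{\epsilon\delta},\ \frac4{nr^2}\log\frac{4(L+1)}\delta\Big\}.\tag{1}$$

**(a)** *Suppose the $\boldsymbol q_k$ are linearly independent. Let $\sigma\in(0,1]$ be a lower bound on the smallest singular value of $[\boldsymbol q_1\cdots\boldsymbol q_K]$, and set $r=\sigma\epsilon/5$. With probability at least $1-\delta$, Algorithm 1 with tolerance $2r$ stops within $L-1$ iterations and $\epsilon$-recovers the model.*

**(b)** *For arbitrary $\boldsymbol q_k$, even if $M<K$, set $r=\epsilon/2$. With probability at least $1-\delta$, the candidates with the counting weights of Section 3 $\epsilon$-recover the model.*

The right side of (1) is $\mathcal O\big(r^{-2}\log\frac{2n}{\xi\delta}\big)$ with an absolute constant. For a fixed model, fixed $n$ and $\delta\le1/2$, this is the claimed $\mathcal O(\epsilon^{-2}\log(1/\delta))$. The bound involves neither $M$ nor $N$.

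Sections 2 and 3 recall the algorithms. Section 4 states the two lemmas and explains why the qualifications in Theorem 1 are needed. Appendix A contains the whole proof, and Appendix B contains the counterexamples.

## 2 Stochastic Subregion Frank-Wolfe Algorithm

HSY minimize $\frac12\sum_t\|\mathbf h-\frac1N\sum_iY_i^t\|^2$ over $\mathbf h\in\mathrm{Conv}(\mathcal Q)$, where $\mathcal Q=(\boldsymbol v_1,\dots,\boldsymbol v_L)$ lists the candidates. This loss equals $\frac T2\|\mathbf h-\bar{\mathbf y}\|^2$ plus a constant. As they note, the linear subproblem can be solved over $\mathcal Q$ itself. Their algorithm thus takes the following form, with ties broken arbitrarily.

> **Algorithm 1: SSRFW**
>
> **Input:** $\bar{\mathbf y}$, $\mathcal Q$ and a tolerance $\tau$.
>
> Select a random candidate and set $\mathbf h$ equal to it. While $\|\mathbf h-\bar{\mathbf y}\|>\tau$:
> 1. Select $\boldsymbol v\in\mathcal Q$ minimizing $\langle\mathbf h-\bar{\mathbf y},\boldsymbol v-\mathbf h\rangle$.
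> 2. Replace $\mathbf h$ by the convex combination of all selected candidates that is nearest to $\bar{\mathbf y}$.
>
> **Output:** the selected candidates $\hat{\boldsymbol q}_{k'}$ and their weights $\hat\alpha_{k'}$ in $\mathbf h$.

## 3 $\mathcal Q$ Construction Algorithm

Let $\hat F_i$ be the empirical CDF of the choices of decision maker $i$. The distance score is $s(i,j)=\|\hat F_i-\hat F_j\|_\infty$.

> **Algorithm 2: $\mathcal Q$ construction**
>
> **Input:** the choice data, an acceptance rule $f$, and integers $L$ and $n$.
>
> Draw seeds $i_1,\dots,i_L$ independently and uniformly from $[N]$. For each $\ell\in[L]$:
> 1. Start with $I_\ell=\emptyset$. Until $|I_\ell|=n$, propose a uniform $j\in[N]\setminus I_\ell$ and add it with probability $f(s(i_\ell,j))$.
> 2. Set $\boldsymbol v_\ell=\frac1{nT}\sum_{j\in I_\ell}\sum_tY_j^t$.
>
> **Output:** $\mathcal Q=(\boldsymbol v_1,\dots,\boldsymbol v_L)$.

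**Counting weights.** For Theorem 1(b), assign each decision maker $j$ to an index $\ell$ minimizing $s(i_\ell,j)$. Output all $L$ candidates, weighting $\boldsymbol v_\ell$ by the fraction of the population assigned to $\ell$.

## 4 Theory of the SSRFW Algorithm

A single property connects the two algorithms.

**Definition 2.** *The pair $(\mathcal Q,\bar{\mathbf y})$ is $r$-accurate if $\|\bar{\mathbf y}-\mathbf g\|\le r$ and there is a surjection $\lambda:[L]\to[K]$ with $\|\boldsymbol v_\ell-\boldsymbol q_{\lambda(\ell)}\|\le r$ for all $\ell$.*

**Provable Convergence.** The first lemma is deterministic. On accurate input, FW selects a new candidate in every iteration until it stops. Linear independence then converts the aggregate fit into a bound on the weights.

**Lemma 1.** *Let the model, $\epsilon$ and $r$ be as in Theorem 1(a). On any $r$-accurate input, Algorithm 1 with $\tau=2r$ stops within $L-1$ iterations and $\epsilon$-recovers the model.*

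**Sample Complexity.** The second lemma compares Algorithm 2 with an oracle that accepts exactly the decision makers of the seed's type. The oracle never reads the choices, so its candidates are ordinary sample means.

**Lemma 2.** *In the setting of Theorem 1, let $r>0$ satisfy (1). With probability at least $1-3\delta/4$, Algorithm 2 terminates and $(\mathcal Q,\bar{\mathbf y})$ is $r$-accurate with $\lambda(\ell)=\kappa(i_\ell)$.*

Together these lemmas give Theorem 1(a). Part (b) follows from Lemma 2 and Markov's inequality.

**Limits of the Guarantee.** The next two results are not used in the proof. They rule out stronger readings of the original statement.

**Proposition 1.** *Let $M=K=3$, let all weights be $1/3$, and for $0<\gamma'\le\gamma\le1/100$ put*

$$\boldsymbol q_1=\Big(\tfrac{1-\gamma}4,\tfrac{3(1-\gamma)}4,\gamma\Big),\quad \boldsymbol q_2=\Big(\tfrac{1-\gamma'}2,\tfrac{1-\gamma'}2,\gamma'\Big),\quad \boldsymbol q_3=\Big(\tfrac{3(1-\gamma)}4,\tfrac{1-\gamma}4,\gamma\Big).$$

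*These vectors form a $\frac15$-standard MMNL. Let $\epsilon=1/100$ and $0<\tau\le\epsilon$. For every $f$, $n$ and $L$, SSRFW $\epsilon$-recovers this model with probability at most $N\gamma\min\{T,3/\tau\}$.*

Take HSY's tolerance $\tau=\epsilon$ and $\gamma=\gamma'=1/(600N)$. The algorithm then fails with probability at least $1/2$ for *every* $T$, although all their hypotheses hold. Decreasing $\gamma$ defeats any other choice of $N$, $T$ and $\tau\le\epsilon$ based only on $\xi,M,K,\epsilon,\delta$. For $\gamma'<\gamma$ the components are linearly independent, so the dependence on conditioning in part (a) cannot be dropped either.

One could also ask for a bound uniform over all $\epsilon$-standard models, by setting $\xi=\epsilon$. Part (b) with $n=1$ then gives $T=\mathcal O(\epsilon^{-2}\log\frac2{\epsilon\delta})$. No guarantee valid for all population sizes can avoid the extra logarithm.

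**Proposition 2.** *Let $N\ge20$, $M=2N$ and $\epsilon=1/N$. Any estimator that $\epsilon$-recovers every $\epsilon$-standard model with probability at least $1/2$ requires $T\ge\frac1{20\epsilon^2}\log\frac1{3\epsilon}$.*

## 5 Conclusion

The guarantee for SSRFW rests on two facts: the candidates are accurate sample means that cover all types, and linearly independent components determine their weights stably. The hull of the candidates need not contain the truth. For dependent components, fitting the aggregate can fail, but the same distance scores recover the weights by counting.

## A Proofs

### A.1 Proof for Provable Convergence

**Proof of Lemma 1.** Choose one candidate with each label $k$ and combine them with weights $\alpha_k$. The resulting point $\mathbf p\in\mathrm{Conv}(\mathcal Q)$ is within $r$ of $\mathbf g$, and hence within $2r$ of $\bar{\mathbf y}$. Whenever $\|\mathbf h-\bar{\mathbf y}\|>2r$, Cauchy-Schwarz gives

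$$\langle\mathbf h-\bar{\mathbf y},\mathbf p-\mathbf h\rangle\le2r\|\mathbf h-\bar{\mathbf y}\|-\|\mathbf h-\bar{\mathbf y}\|^2<0 .$$

The minimum in step 1 is therefore negative. Every previously selected $\boldsymbol v$ has $\langle\mathbf h-\bar{\mathbf y},\boldsymbol v-\mathbf h\rangle\ge0$, because $\mathbf h$ is the point of their hull nearest to $\bar{\mathbf y}$. Thus each iteration selects a new candidate, and there are at most $L-1$ iterations.

Let $\pi$ give the labels of the selected candidates, so that $\|\hat{\boldsymbol q}_{k'}-\boldsymbol q_{\pi(k')}\|\le r<\epsilon$. Put $a_k=\sum_{\pi(k')=k}\hat\alpha_{k'}$. At termination,

$$\sigma\|\boldsymbol a-\boldsymbol\alpha\|\le\Big\|\sum_ka_k\boldsymbol q_k-\mathbf g\Big\|\le\Big\|\sum_ka_k\boldsymbol q_k-\mathbf h\Big\|+\|\mathbf h-\bar{\mathbf y}\|+\|\bar{\mathbf y}-\mathbf g\|\le r+2r+r<\sigma\epsilon .$$

Hence $|a_k-\alpha_k|<\epsilon$ for every $k$. Since $\alpha_k\ge\epsilon$, every $a_k$ is positive. So $\pi$ is onto and $K'\ge K$. $\square$

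### A.2 Proof for Sample Complexity

We use two standard inequalities, each valid for $u>0$.

- **Dvoretzky-Kiefer-Wolfowitz** [Massart, 1990]. The empirical CDF $\hat F$ of $T$ independent draws from $F$ satisfies $\mathbb P(\|\hat F-F\|_\infty\ge u)\le2e^{-2Tu^2}$.
- **Bounded differences** [McDiarmid, 1989]. If a function $\phi$ of $m$ independent variables changes by at most $c$ when one variable changes, then $\mathbb P(\phi\ge\mathbb E\phi+u)\le e^{-2u^2/(mc^2)}$.

Call a pair $(i,j)$ *misjudged* if $f(s(i,j))\ne\mathbb 1\{\kappa(i)=\kappa(j)\}$. If both empirical CDFs have error below $\xi/4$, then $s(i,j)<\xi/2$ for equal types and $s(i,j)>\xi/2$ for different types. The first inequality and (1) therefore give, for every fixed pair,

$$\mathbb P\big((i,j)\text{ is misjudged}\big)\le4e^{-T\xi^2/8}\le\eta:=\frac{\epsilon\delta}{8nL}.\tag{2}$$

Next, let $\bar Z$ be the average of $m\ge4/r^2$ independent random standard basis vectors, and put $\phi=\|\bar Z-\mathbb E\bar Z\|$. Independence gives $\mathbb E\phi^2\le1/m$, so $\mathbb E\phi\le r/2$. The second inequality, with $c=\sqrt2/m$ and $u=r/2$, gives

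$$\mathbb P(\|\bar Z-\mathbb E\bar Z\|>r)\le e^{-mr^2/4}.\tag{3}$$

**Proof of Lemma 2.** Define an oracle run of Algorithm 2 that uses the same seeds and random numbers, but accepts $j$ exactly when $\kappa(j)=\kappa(i_\ell)$. Its proposals and subsamples are independent of the choice data. We bound three bad events.

*Some type has no seed.* Since $K\le1/\xi$, this has probability at most $\xi^{-1}e^{-\xi L}\le\delta/4$.

*The two runs differ.* With a seed of type $k$, the oracle accepts each proposal with probability at least $(\alpha_kN-(n-1))/N\ge\xi/2$. It therefore terminates almost surely and examines at most $2nL/\xi$ pairs in expectation. The runs agree step by step unless one of these pairs is misjudged. Condition on the oracle's proposals, apply (2) to each pair, and average. The probability that the runs differ is at most $2nL\eta/\xi\le\delta/4$.

*An oracle candidate or $\bar{\mathbf y}$ has error above $r$.* Given the oracle's seeds and subsamples, its $\ell$-th candidate averages $nT$ independent basis vectors with mean $\boldsymbol q_{\kappa(i_\ell)}$. The vector $\bar{\mathbf y}$ averages $NT\ge nT$ independent basis vectors and has mean $\mathbf g$. By (1), $nTr^2\ge4$. So (3) bounds the probability by $(L+1)e^{-nTr^2/4}\le\delta/4$.

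Outside these three events, the actual run terminates and is $r$-accurate with the stated labels. $\square$

### A.3 Proof of Theorem 1

Part (a) follows from Lemmas 1 and 2.

For (b), let $B$ be the fraction of decision makers that form a misjudged pair with some seed. The seeds are independent of the data, so (2) gives $\mathbb EB\le L\eta$. By Markov's inequality, $\mathbb P(B\ge\epsilon)\le L\eta/\epsilon\le\delta/4$.

With probability at least $1-\delta$, both $B<\epsilon$ and the conclusion of Lemma 2 hold. Take $\pi(\ell)=\kappa(i_\ell)$. Every candidate has error at most $r<\epsilon$. Every type has a seed, so $K'=L\ge K$. A decision maker not counted in $B$ has score below $\xi/2$ with exactly the seeds of their own type, and is therefore assigned to one of them. The total weight of each type is thus wrong by at most $B<\epsilon$. $\square$

**Additional discussion.** The argument also covers two variants of the setting.

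*Random types.* Suppose types are drawn independently from $\boldsymbol\alpha$, and $N\ge16\epsilon^{-2}\log(3/\delta)$. By (3), applied to the type indicators, all population shares are within $\epsilon/2$ of the $\alpha_k$ with probability at least $1-\delta/2$. Condition on such types and apply Theorem 1 with $(\xi/2,\epsilon/2,\delta/2)$. This gives $\epsilon$-recovery with probability at least $1-\delta$.

*The rule $f(s)=1-s$.* Part (a) also holds for this rule if we take

$$n=1,\qquad L=\Big\lceil\frac2{\xi^2}\log\frac2{\xi\delta}\Big\rceil,\qquad T\ge\frac4{r^2}\log\frac{6N}\delta .$$

Except with probability $Ne^{-Tr^2/4}+2Ne^{-T/8}\le\delta/2$, every decision maker's frequency vector has error at most $r$ and every empirical CDF has error below $1/4$. Fix such data. All candidates and $\bar{\mathbf y}$ then have error at most $r$. Each round terminates almost surely, since a seed accepts itself. With probability at least $\xi^2/2$, the seed and first proposal both have type $k$ and the proposal is accepted. So some type is missed with probability at most $\xi^{-1}e^{-L\xi^2/2}\le\delta/2$. Otherwise Lemma 1 applies.

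## B Counterexamples

Any positive probability vectors $\boldsymbol p_1,\dots,\boldsymbol p_d$ are logit vectors for a common set of features. Indeed, with $\boldsymbol z_j=(\log p_{aj})_{a\in[d]}$, the parameter $\boldsymbol\beta=\boldsymbol e_a$ gives $\boldsymbol p_a$. These parameters satisfy the bound in Definition 1.

### B.1 Proof of Proposition 1

The first coordinates of the three vectors differ pairwise by more than $1/5$, so the model is $\frac15$-standard.

Let $A$ be the event that every decision maker chooses item 3 in at most a fraction $\tau/3$ of the periods. One decision maker violates this with probability at most $T\gamma$ by a union bound, and at most $3\gamma/\tau$ by Markov's inequality. It therefore suffices to show that recovery fails on $A$.

On the plane $x_1+x_2+x_3=1$, use the following orthonormal coordinates centered at $\bar{\mathbf y}$:

$$u(\boldsymbol x)=\frac{(x_1-\bar y_1)-(x_2-\bar y_2)}{\sqrt2},\qquad w(\boldsymbol x)=\sqrt{3/2}\,(x_3-\bar y_3).$$

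On $A$, the third coordinates of $\bar{\mathbf y}$ and all candidates lie in $[0,\tau/3]$. Hence $|w|\le\tau/2$ on $\mathrm{Conv}(\mathcal Q)$.

Suppose the algorithm stops and $\epsilon$-recovers the model. Its final aggregate is within $\epsilon+3\epsilon$ of $\mathbf g$, so $|u(\mathbf g)|\le\|\mathbf g-\bar{\mathbf y}\|\le5\epsilon$. Each type receives positive weight, so $\mathcal Q$ has points within $\epsilon$ of $\boldsymbol q_1$ and of $\boldsymbol q_3$. Since

$$u(\boldsymbol q_3)-u(\mathbf g)=u(\mathbf g)-u(\boldsymbol q_1)=\frac{1-\gamma}{2\sqrt2}\ge0.35,$$

there are candidates with $u<-1/4$ and with $u>1/4$.

Let $\boldsymbol x$ be the initial candidate. As $K'\ge3$, the algorithm does not stop there, so $|u(\boldsymbol x)|>\tau/2$. By symmetry, assume $u(\boldsymbol x)>\tau/2$. The next candidate $\boldsymbol v$ minimizes $u(\boldsymbol x)u(\boldsymbol v)+w(\boldsymbol x)w(\boldsymbol v)$. Comparing it with a candidate that has $u<-1/4$ gives

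$$u(\boldsymbol v)\le-\frac14+\frac{\tau^2}{2u(\boldsymbol x)}\le-\frac14+\tau<0 .$$

The segment from $\boldsymbol x$ to $\boldsymbol v$ thus contains a point with $u=0$ and $|w|\le\tau/2$. The algorithm stops after this iteration with $K'=2$, a contradiction. $\square$

### B.2 Proof of Proposition 2

Take $K=N$, with one decision maker per type. For independent uniform signs $\theta_k$, set

$$\boldsymbol q_k=\tfrac1{4N}\mathbf 1+\big(\tfrac14+\theta_k\epsilon\big)\boldsymbol e_{2k-1}+\big(\tfrac14-\theta_k\epsilon\big)\boldsymbol e_{2k}.$$

Use common features for all $2N$ possible vectors, so that the features reveal nothing about $\theta$. For $k<k'$, the CDFs differ by $1/2$ at item $2k$. Every such model is therefore $\epsilon$-standard. The $2N$ vectors are pairwise more than $2\epsilon$ apart, and $\epsilon$-recovery gives each type positive weight. A successful output thus determines every sign.

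With $p=\frac14+\frac1{4N}$, the Kullback-Leibler divergence between the two versions of $\boldsymbol q_k$ is

$$2\epsilon\log\frac{p+\epsilon}{p-\epsilon}\le\frac{4\epsilon^2}{p-\epsilon}\le20\epsilon^2 .$$

The Bretagnolle-Huber inequality [Tsybakov, 2009, Lemma 2.6] says that the two error probabilities of any test between $P$ and $Q$ sum to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$. Even if the types are revealed, each sign therefore has Bayes error at least $\frac14e^{-20T\epsilon^2}$. The posterior factorizes over $k$, so the probability of finding all signs is at most

$$\Big(1-\tfrac14e^{-20T\epsilon^2}\Big)^N\le\exp\Big(-\tfrac N4e^{-20T\epsilon^2}\Big).$$

For this to be at least $1/2$, we need $20T\epsilon^2\ge\log\frac N{4\log2}\ge\log\frac1{3\epsilon}$. $\square$
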